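\documentclass[11pt,a4paper]{article}

\usepackage{amssymb, amsmath, amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem*{remark}{Remark}

\title{A short proof of the linear-time approximation schemes for early work
scheduling on identical parallel machines with common due date}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the problem of scheduling $n$ non-preemptive jobs on $m$ identical
parallel machines so that as much work as possible is done before a common due
date. A linear-time efficient polynomial time approximation scheme, and a
linear-time fully polynomial time approximation scheme for fixed $m$, were given in
[Li, W. (2020). Improved approximation schemes for early work scheduling on
identical parallel machines with common due date. arXiv:2007.12388]. We prove both
results with one deterministic algorithm and an elementary argument that uses no
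linear or integer programming. The algorithm rounds and sorts the big jobs, deals
them cyclically to small groups of machines, solves each group by dynamic
programming, and adds the small jobs greedily. It finds a
$(1-\epsilon)$-approximate solution with $(2/\epsilon)^{O(1/\epsilon^3)}n$
arithmetic operations, and with $O(n+1/\epsilon^{2m+1})$ operations when $m$ is
fixed.
\end{abstract}

\section{Introduction}
In early work scheduling, $n$ jobs are to be processed without preemption on $m$
identical parallel machines, and the goal is to maximize the amount of processing
done before a common due date. The model fits situations in which a partly finished
job still has value, such as handling measurement data or delivering part of an
order on time (Sterna \& Czerniachowska, 2017; Gy\"{o}rgyi \& Kis, 2020).

A polynomial time approximation scheme (PTAS) returns, for each fixed
$\epsilon\in(0,1)$ and in polynomial time, a solution worth at least $1-\epsilon$
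times the optimum. It is efficient (an EPTAS) if its running time is at most
$f(1/\epsilon)$ times a fixed polynomial in the input size, for some computable
function $f$. It is fully polynomial (an FPTAS) if $f$ is a polynomial as well.

For two machines, a PTAS is due to Sterna \& Czerniachowska (2017). For fixed $m$,
Chen et al.\ (2020) obtained an FPTAS. For arbitrary $m$, Gy\"{o}rgyi \& Kis (2020)
obtained a PTAS, in which the degree of the polynomial depends on $\epsilon$.
Li (2020) then gave an EPTAS that is linear in $n$, and an FPTAS with running time
$O(n+1/\epsilon^{2m+1})$ for fixed $m$. His EPTAS solves an integer program over
machine configurations by the algorithm of Lenstra (1983). The general load
balancing schemes of Alon et al.\ (1998) and Jansen et al.\ (2020) also cover early
work, and they too rely on integer programming in fixed dimension.

In this paper, we derive both results of Li (2020) from one algorithm. The key is
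Theorem~\ref{thm:deal}: if the jobs have at most $K$ different lengths, then dealing
them in sorted order to groups of $k$ machines preserves a fraction $k/(k+K)$ of the
optimal value. The dynamic program that is needed for fixed $m$ therefore handles
every $m$. This removes the configurations, the integer program and Lenstra's
algorithm. Since all our losses are relative, we also need no lower bound on the
optimal value, no bound on the loads in an optimal solution, and no conversion of
small jobs into blocks and back. No outside result is used. The factor
$f(1/\epsilon)$ is exponential in a polynomial of $1/\epsilon$, whereas Lenstra's
bound applied to Li's program is doubly exponential. Our aim is simplicity,
however, and the scheme of Jansen et al.\ (2020) depends less heavily on $\epsilon$
than ours.

Several ingredients come from earlier work. Rounding the big jobs and adding the
small ones greedily goes back to Hochbaum \& Shmoys (1987). We use the rounding grid
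of Li (2020), the two-case analysis of small jobs of Gy\"{o}rgyi \& Kis (2020), and
a forward version of the dynamic program in Chen et al.\ (2020) and Li (2020). The
closest result to Theorem~\ref{thm:deal} that we know is in the proof of Lemma~1 of
Palma Foster et al.\ (2026), which compares deterministic and randomized online
algorithms. There too the machines are split into groups, and each group gets an
equal share of the jobs of each length. Their bound comes from rounding down the
multiplicities of configurations, so each group suffers an additive loss
proportional to the number of configurations. We instead keep the start times of an
optimal schedule and reassign the machines by greedy interval coloring, a device
familiar from throughput maximization (Bar-Noy et al., 2001; Im et al., 2020). This
gives a relative loss that involves only the number of lengths.

Section 2 fixes the notation and proves the dealing theorem. Section 3 builds an
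auxiliary instance and turns its solution into a near-optimal schedule. Sections 4
and 5 bound the running time for arbitrary and for fixed $m$, and Section 6
concludes.

\section{Preliminaries}
An instance $I$ has a set $\mathcal{J}=\{J_1,\ldots,J_n\}$ of jobs, identical
machines $M_1,\ldots,M_m$, and a due date $d>0$. Job $J_j$ has processing time, or
\emph{length}, $p_j>0$. If it starts at time $s_j\geq 0$, then it \emph{runs} during
$[s_j,s_j+p_j)$, and its early work $X_j$ is the length of the part of this interval
that lies in $[0,d)$. A machine runs at most one job at a time.

Write $p(S)=\sum_{J_j\in S}p_j$. A machine that receives the job set $S$ has
\emph{load} $p(S)$. Its early work is at most $\min\{p(S),d\}$, with equality if it
works from time $0$ without idling. The task is thus to choose disjoint job sets
$S_1,\ldots,S_m$ that maximize
\[
X=\sum_{i=1}^m\min\{p(S_i),d\}.
\]
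We allow a solution to omit jobs, since they can be added to $M_1$ at the end
without lowering $X$. The problem is written $P|d_j=d|X$, or $P_m|d_j=d|X$ when $m$
is fixed. Let $OPT(S,k)$ be the optimal value for the job set $S$ on $k$ machines,
and let $OPT=OPT(\mathcal{J},m)$, so that $OPT\leq md$. As in Li (2020), an
arithmetic operation, including rounding down, takes unit time.

Shortening a job that is longer than $d$ to length $d$ changes the value of no
solution. If $m>n$, it is optimal to give each job its own machine. Hence we may
assume
\[
\text{A1: } p_j\leq d \text{ for every } j, \qquad\qquad \text{A2: } m\leq n.
\]

To \emph{deal} a job set $S$ into $g$ parts, list its jobs in nondecreasing order of
length, with ties broken arbitrarily. For $h=1,\ldots,g$, the part $S^h$ consists of
the jobs in positions $h,\,h+g,\,h+2g,\ldots$ of the list.

\begin{theorem}\label{thm:deal}
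Let $S$ be a set of jobs with at most $K$ different lengths, dealt into parts
$S^1,\ldots,S^g$, where $1\leq g\leq m$. With $k=\lfloor m/g\rfloor$, we have
\[
\sum_{h=1}^g OPT(S^h,k)\geq \frac{k}{k+K}\,OPT(S,m).
\]
\end{theorem}

\begin{proof}
Fix an optimal schedule of $S$ on $m$ machines, with start times $s_j$ and early
work $X_j$. Jobs of equal length are interchangeable, so we may assume that their
start times are nondecreasing along the list.

Consider a part $S^h$ and a time $t$. Let $r_a$ be the number of jobs of $S$ of
length $a$ that run at time $t$, so that $\sum_a r_a\leq m$. These are the jobs of
length $a$ with $t-a<s_j\leq t$. They are therefore consecutive in the list, and at
most $\lceil r_a/g\rceil$ of them belong to $S^h$. The number of jobs of $S^h$ that
run at time $t$ is thus at most
\[
\sum_a\lceil r_a/g\rceil\leq\sum_a\lfloor r_a/g\rfloor+K\leq k+K.
\]

It follows that $S^h$ fits on $k+K$ machines with unchanged start times. Indeed, if
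we place its jobs in order of start time, then at most $k+K-1$ other jobs of $S^h$
are running when a job starts, so some machine is free. Now keep only the $k$
machines with the most early work. This shows that
\[
OPT(S^h,k)\geq\frac{k}{k+K}\sum_{J_j\in S^h}X_j,
\]
and summing over $h$ proves the theorem.
\end{proof}

\section{An auxiliary instance}
Given $\epsilon\in(0,1)$, let $q=\lceil 2/\epsilon\rceil$, and scale time so that
$d=q^2$. Call $J_j$ \emph{big} if $p_j\geq q$ and \emph{small} otherwise. Let $B$
and $T$ be the sets of big and small jobs. If $|B|>mq$, then placing $q$ big jobs on
each machine gives the value $md$, which is optimal. Hence we may assume
\[
\text{A3: } |B|\leq mq.
\]

The auxiliary instance $\hat I$ consists of the big jobs alone, with lengths
$\hat p_j=\lfloor p_j\rfloor$ and the same due date. We write $\widehat{OPT}$ for
optimal values with respect to $\hat p$. By A1, the rounded lengths lie in
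$\{1,\ldots,q^2\}$. Since $p_j\geq q$, they satisfy
\begin{equation}\label{eq:round}
(1-1/q)\,p_j\leq\hat p_j\leq p_j.
\end{equation}
Put
\[
g=\max\{1,\lfloor m/q^3\rfloor\},\qquad k=\lfloor m/g\rfloor,
\]
and deal the jobs of $\hat I$ into parts $B^1,\ldots,B^g$.

\begin{theorem}\label{thm:big}
$\sum_{h=1}^g\widehat{OPT}(B^h,k)\geq(1-\epsilon)\,OPT(B,m)$.
\end{theorem}

\begin{proof}
If $g=1$, the sum equals $\widehat{OPT}(B,m)$. If $g>1$, then $k\geq q^3$, and
Theorem~\ref{thm:deal} applies with $K=q^2$ and $k/(k+K)\geq 1-1/q$. In both cases,
using \eqref{eq:round} for the second inequality,
\[
\sum_{h=1}^g\widehat{OPT}(B^h,k)\geq(1-1/q)\,\widehat{OPT}(B,m)
\geq(1-1/q)^2\,OPT(B,m).
\]
Finally, $(1-1/q)^2\geq 1-2/q\geq 1-\epsilon$.
\end{proof}

We build a solution for $I$ in two steps.
\begin{enumerate}
\item Give each part $B^h$ its own $k$ machines, which is possible as $gk\leq m$.
Assign $B^h$ to these machines optimally with respect to $\hat p$, and then restore
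the lengths $p_j$.
\item For $i=1,\ldots,m$ in turn, add unassigned small jobs to $M_i$ one at a time,
as long as any remain and the current load of $M_i$ is at most $d-q$.
\end{enumerate}

\begin{theorem}\label{thm:value}
The resulting solution has value $X\geq(1-\epsilon)\,OPT$.
\end{theorem}

\begin{proof}
If Step 2 leaves a small job unassigned, then every load exceeds $d-q=(1-1/q)d$.
Hence $X\geq(1-1/q)md\geq(1-\epsilon)\,OPT$.

Otherwise every small job is added to a machine whose load is at most $d-q$, and so
it raises the value by its full length. The value after Step 1 is at least
$(1-\epsilon)\,OPT(B,m)$, by Theorem~\ref{thm:big} and $p_j\geq\hat p_j$. Hence
\[
X\geq(1-\epsilon)\,OPT(B,m)+p(T)\geq(1-\epsilon)\,OPT.
\]
The last inequality holds because deleting the small jobs from an optimal solution
lowers its value by at most $p(T)$, so that $OPT\leq OPT(B,m)+p(T)$.
\end{proof}

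\section{An EPTAS for $P|d_j=d|X$}
It remains to carry out Step 1. Consider a nonempty part, and renumber its jobs so
that their rounded lengths are $\hat p_1,\ldots,\hat p_N$.

\medskip
\noindent{\bf Algorithm DP}
\begin{enumerate}
\item[(a)] Let $V_0$ contain only the zero vector with $k$ coordinates.
\item[(b)] For $j=1,\ldots,N$, form $V_j$ as follows. For each $c\in V_{j-1}$ and
each $i=1,\ldots,k$, include the vector obtained from $c$ by replacing $c_i$ with
$\min\{c_i+\hat p_j,d\}$. With each vector of $V_j$, record one pair $(c,i)$ that
produces it.
\item[(c)] Choose a vector in $V_N$ with the largest coordinate sum, and follow the
records back to obtain an assignment.
\end{enumerate}

By induction, $V_j$ is exactly the set of load vectors of the assignments of the
first $j$ jobs, with each load capped at $d$. The coordinate sum of such a vector is
the value of the assignment, so Algorithm DP is optimal.

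Each $V_j$ is stored in a table indexed by $\{0,1,\ldots,q^2\}^k$, so the algorithm
takes $O(k^2(q^2+1)^k)$ time per job. By A3, the parts contain at most $mq$ jobs in
all. Dealing takes $O(n+q^2)$ time by bucket sort. The preprocessing, the rounding
and Step 2 take $O(n)$ time, by A2. The total running time is therefore
\begin{equation}\label{eq:time}
O\bigl(n+mq\,k^2(q^2+1)^k\bigr),
\end{equation}
with an absolute implied constant.

\begin{theorem}\label{thm:eptas}
There is an EPTAS for $P|d_j=d|X$ that runs in time
$(2/\epsilon)^{O(1/\epsilon^3)}\,n$, which is $O(n)$ for every fixed $\epsilon$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:value} gives the approximation guarantee. Since
$m<(g+1)q^3\leq 2gq^3$, we have $k<2q^3$. Together with $m\leq n$, this bounds
\eqref{eq:time} by $q^{O(q^3)}n$.
\end{proof}

\begin{remark}
The dependence on $\epsilon$ can be made additive. The part $B^{h+1}$ consists of
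the successors in the list of the jobs of $B^h$. The two parts thus have the same
sequence of rounded lengths, unless $B^h$ contains the last listed job of some
rounded length, which happens for at most $q^2$ values of $h$. If we copy the
previous assignment whenever the sequences agree, then Algorithm DP is called at
most $q^2+1$ times, on at most $\lceil mq/g\rceil\leq 2q^4$ jobs each time. The
running time becomes $O(n)+(2/\epsilon)^{O(1/\epsilon^3)}$.
\end{remark}

\section{An FPTAS for $P_m|d_j=d|X$}
For a fixed number of machines, the same algorithm is fully polynomial.

\begin{theorem}\label{thm:fptas}
For every fixed $m$, there is an FPTAS for $P_m|d_j=d|X$ that runs in time
$O(n+1/\epsilon^{2m+1})$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:value} again gives the approximation guarantee. Since $k\leq m$ and
$m$ is fixed, \eqref{eq:time} is $O(n+q^{2m+1})=O(n+1/\epsilon^{2m+1})$.
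\end{proof}

\section{Conclusion}
Dealing the rounded big jobs reduces $P|d_j=d|X$ to instances with
$O(1/\epsilon^3)$ machines, so a single dynamic program yields both linear-time
schemes. The size of these instances is set by the $K$ extra machines in the proof
of Theorem~\ref{thm:deal}. It would be interesting to know whether an equally short
argument can manage with far fewer, since this would improve the dependence on
$\epsilon$ in Theorem~\ref{thm:eptas}.

\section*{References}
\begingroup
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Alon, N., Azar, Y., Woeginger, G. J., \& Yadid, T. (1998). Approximation schemes for
scheduling on parallel machines. {\it Journal of Scheduling}, 1(1), 55--66.

Bar-Noy, A., Guha, S., Naor, J., \& Schieber, B. (2001). Approximating the
throughput of multiple machines in real-time scheduling. {\it SIAM Journal on
Computing}, 31(2), 331--352.

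Chen, X., Liang, Y., Sterna, M., Wang, W., \& B{\l}a\.{z}ewicz, J. (2020). Fully
polynomial time approximation scheme to maximize early work on parallel machines
with common due date. {\it European Journal of Operational Research}, 284(1),
67--74.

Gy\"{o}rgyi, P., \& Kis, T. (2020). A common approximation framework for early work,
late work, and resource leveling problems. {\it European Journal of Operational
Research}, 286(1), 129--137.

Hochbaum, D. S., \& Shmoys, D. B. (1987). Using dual approximation algorithms for
scheduling problems: Theoretical and practical results. {\it Journal of the ACM},
34(1), 144--162.

Im, S., Li, S., \& Moseley, B. (2020). Breaking $1-1/e$ barrier for nonpreemptive
throughput maximization. {\it SIAM Journal on Discrete Mathematics}, 34(3),
1649--1669.

Jansen, K., Klein, K.-M., \& Verschae, J. (2020). Closing the gap for makespan
scheduling via sparsification techniques. {\it Mathematics of Operations Research},
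45(4), 1371--1392.

Lenstra, H. W., Jr. (1983). Integer programming with a fixed number of variables.
{\it Mathematics of Operations Research}, 8(4), 538--548.

Li, W. (2020). Improved approximation schemes for early work scheduling on identical
parallel machines with common due date. arXiv:2007.12388.

Palma Foster, C., Schewior, K., \& Soto, J. A. (2026). Maximizing early work on
identical parallel machines via the configuration LP. arXiv:2612.29277.

Sterna, M., \& Czerniachowska, K. (2017). Polynomial time approximation scheme for
two parallel machines scheduling with a common due date to maximize early work.
{\it Journal of Optimization Theory and Applications}, 174, 927--944.

\endgroup

\end{document}
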